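\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\prob}{\mathbb P}
\newcommand{\expec}{\mathbb E}
\newcommand{\ex}{{\rm e}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dist}{dist}

\title[A Phase Transition for Gaussian Extrema]{A First-Order Phase Transition in the Large Deviations of Component-wise Gaussian Extrema}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the event that the component-wise maximum of $n$ i.i.d.\ stationary Gaussian fields on $\Z^d$, $d\geq2$, exceeds a level $u$ at every site of a growing box, with $n$ large but fixed. We assume a positive spectral density, and correlations that are nonnegative, positive between nearest neighbours and exponentially decaying. We also assume a capacity inequality, which is automatic for ferromagnetic fields.

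For $\sqrt{(2+\varepsilon)\log n}\leq u\leq\log n$ we prove a first-order phase transition. The rate function has a kink at a level $u_c$, and we find $u_c^2$ up to $O(1/\log n)$. Given the event, the maxima at two typical sites come from different observations when $u<u_c$. When $u>u_c$ they come from the same observation, at every separation that is small compared with the box. There is no kink when $d=1$, and our formula for the rate fails if the capacity inequality is strictly reversed for some set.
\end{abstract}

\maketitle

\section{Introduction}
Suppose that every station of a large service network has been overloaded at least once during $n$ observation periods. Was there one network-wide incident, or were there many local ones? Van der Hofstad and Honnappa \cite{HH} answered this for two stations in the Gaussian approximation. As $n\to\infty$, the two maxima are attained by one index or by two, depending on the level and the correlation. With finitely many stations and finite $n$ this is a smooth crossover. We show that in an extended network it becomes a true phase transition, already at finite $n$.

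Let $X_1,\ldots,X_n$ be independent copies of a centred stationary Gaussian field $X$ on $\Z^d$, with covariance $G$ and $G(0)=1$. Put $\bar X_n(x):=\max_{i\leq n}X_i(x)$, and let $I^\star(x)$ be the index attaining this maximum. We study
\[
E_L:=\{\bar X_n(x)>u\text{ for all }x\in\Lambda_L\},\qquad
\Theta_n(u):=-\lim_{L\to\infty}L^{-d}\log\prob(E_L),
\]
where $\Lambda_L:=\{1,\ldots,L\}^d$. Write $\theta:=\Theta_1$, and let $\Psi=1-\Phi$ be the standard normal tail. The transition is located by the two constants
\[
\chi:=\sum_xG(x),\qquad
\sigma:=\exp\Big\{\frac1{2(2\pi)^d}\int_{[-\pi,\pi]^d}\log\widehat G(k)\,dk\Big\},
\qquad\text{where }\widehat G(k):=\sum_xG(x)\ex^{{\rm i}k\cdot x}.
\]
Let $d\geq2$, let $G$ satisfy conditions (A) and (C) below, and let $n$ be large. Theorems~\ref{thm-rate} and~\ref{thm-indices} divide the range $\sqrt{(2+\varepsilon)\log n}\leq u\leq\log n$ into two parts, at a level $u_c$ with
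\begin{equation}\label{uc}
u_c^2=\frac{2\chi}{\chi-1}\log\frac{n\sigma}{\chi}+O\Big(\frac1{\log n}\Big).
\end{equation}

\underline{Case 1: Below the critical level.} For $u<u_c$, the rate $\Theta_n(u)$ is within $1/\log n$ of $-\log(n\Psi(u))$, as if the sites were independent. Given $E_L$, the maxima at a typical pair of sites are attained by \emph{different} indices.

\underline{Case 2: Above the critical level.} For $u>u_c$, the rate is within $1/\log n$ of $\theta(u)$, as if there were a single observation. Given $E_L$, the maxima at a typical pair of sites are attained by the \emph{same} index, at any separation $o(L)$.

There is no window between the two cases. At $u_c$, the limiting probability of a common index jumps from at most $1/\log n$ to at least $1-1/\log n$, and the slope of $\Theta_n$ drops from $u_c+O(1)$ to $u_c/\chi+O(1)$. Theorem~\ref{thm-scope} shows that (C) holds for all ferromagnetic fields satisfying (A), that it is needed for the rate formula except possibly in cases of equality, and that $d\geq2$ is needed for the kink.

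The proof integrates out the Gaussian variables. What remains is a lattice system whose spin at $x$ is the set of indices exceeding $u$ there. It has many-body interactions of infinite range, which we treat by an entropy inequality and a greedy selection of contours.

\paragraph{\underline{Related Literature}}
Apart from \cite{HH}, large deviations of component-wise Gaussian maxima are studied in \cite{HPJ} for convex target sets and in \cite{DJR} for planar Brownian motion. The quadratic program governing Gaussian orthant tails is analysed in \cite{HaHu}, and \cite{DHR} surveys vector-valued Gaussian extremes. In these works the number of components is fixed. For one field on a growing domain, $\theta$ is the persistence exponent; see \cite{FFM,Mo}.

The closest result on conditioned fields that we know is due to Korzhenkova and Sep\'ulveda \cite{KS}. They show that the scalar massive free field, conditioned to avoid a large symmetric interval, has several infinite-volume states. Li and Shi \cite{LS} study a competition between collective and local strategies in the hard-wall problem for one massless free field. Neither paper concerns maxima over a sample.

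Our transition comes from the same balance of energy and entropy as that of the Potts model with many colours. The latter was established by reflection positivity in \cite{KoSh} and by Pirogov--Sinai theory in \cite{BKL,LMMRS}. We borrow contours and restricted partition functions from that theory, and Lemma~\ref{lem-flat} plays the role of Zahradn\'ik's stability bound \cite{Za}. We use neither reflection positivity nor cluster expansions. The proof of Lemma~\ref{lem-local} combines the Helffer--Sj\"ostrand representation \cite{HS} with Combes--Thomas weights \cite{CT}.

Some questions remain open. We do not treat small $n$, separations comparable with $L$, or the conditional law exactly at $u_c$. Nor do we identify the phases that appear when (C) fails.

\paragraph{\underline{Notations and Setting}}
We write $|x|$ for the supremum norm, $Q_r(x):=\{y\colon|y-x|\leq r\}$, and $\prec$ for the lexicographic order. For finite $B\subset\Z^d$, let $G_B$ be the covariance matrix of $X$ on $B$, and let $\partial B$ be the set of nearest-neighbour edges from $B$ to $B^c$. Inequalities between vectors are meant in each coordinate. The capacity of $B$ is
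\begin{equation}\label{cap}
\capa(B):=\min_{y\geq\one}y^TG_B^{-1}y=\max_{\lambda\geq0}\big(2\lambda^T\one-\lambda^TG_B\lambda\big).
\end{equation}
Our conditions are as follows.
\begin{itemize}
\item[(A)] $0\leq G(x)\leq C\ex^{-c|x|}$, $G$ is positive at the coordinate unit vectors, and $\widehat G>0$ everywhere.
\item[(C)] $\capa(B)>1+(|B|-1)/\chi$ for every finite $B$ with $|B|\geq2$.
\end{itemize}
In units of $u^2/2$, raising one site costs $1$, and raising a large box costs $1/\chi$ per site. So (C) says that a finite set costs more than one site plus the bulk price for its other sites.

Condition (A) is in force throughout. Fix $0<\varepsilon<2/(\chi-1)$ and put
\[
\cJ_n:=\big[\sqrt{(2+\varepsilon)\log n},\,\log n\big],\qquad R:=\lceil(\log\log n)^2\rceil,\qquad\eta:=(\log n)^{-10}.
\]
Unless stated otherwise, $n$ is large and $u$ is within distance one of $\cJ_n$. Then every power of $R$ is $o(u)$, while $\ex^{-cR}$, $\ex^{-cu}$ and $n\Psi(u)$ decay faster than every power of $1/\log n$. Constants depend only on $G$ and $\varepsilon$, except that those in $O(L^{d-1})$ may also depend on $n$ and $u$.

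We use two counting facts for finite $V$. At most $Cr^d|\partial V|$ sites lie within distance $r$ of both $V$ and $V^c$. At most $d|z||\partial V|$ sites $x\in V$ have $x+z\notin V$.

\section{Single-Field Asymptote}
A \emph{pattern} is an element $\pi\in\{*,0,1\}^{\Z^d}$, and its support is $\{x\colon\pi_x\neq*\}$. For finite support, let
\[
A_u(\pi):=-\log\prob\big(X(x)>u\text{ when }\pi_x=1,\ X(x)\leq u\text{ when }\pi_x=0\big).
\]
Let $\Delta_x$ denote the increment when $\pi_x$ is changed from one given value to another.

\begin{lemma}[Locality of orthant probabilities]\label{lem-local}
There is $a>0$ such that, for all $u\geq1$, all patterns of finite support and all $x\neq z$,
\[
|\Delta_xA_u|\leq Cu^2,\qquad|\Delta_x\Delta_zA_u|\leq Cu^2\ex^{-a|x-z|}.
\]
\end{lemma}

\begin{proof}
Write $X=Y+\kappa\xi$, where $\kappa^2=\frac12\min\widehat G$ and $\xi$ is white noise independent of $Y$. The spectral density of $Y$ is positive and analytic. Hence its inverse covariance $K$ has an exponentially decaying kernel, and $K\geq\lambda_0>0$ as an operator. Integrating out $\xi$ gives
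\[
\ex^{-A_u(\pi)}=\expec\,\ex^{-\sum_xW_{\pi_x}(Y_x)},\qquad
W_*=0,\quad W_1(y)=-\log\Phi\big(\tfrac{y-u}\kappa\big),\quad W_0(y)=-\log\Phi\big(\tfrac{u-y}\kappa\big).
\]
These functions satisfy $0\leq W''\leq\kappa^{-2}$, $|W'(y)|\leq C(u+|y|)$ and $0\leq W(y)\leq C(u^2+y^2)$. We may replace $Y$ by the Gaussian vector whose inverse covariance is $K$ restricted to a large box. Indeed, these vectors converge to $Y$ in law, and the bounds below do not depend on the box.

Let $\nu$ have density proportional to $\exp\{-\frac12y^TKy-\sum_xN_x(y_x)\}$, where each $N_x$ is a convex combination of $W_*,W_0,W_1$. We claim that
\begin{equation}\label{cov}
|\Cov_\nu(f(Y_x),g(Y_z))|\leq C\ex^{-a|x-z|}\|f'(Y_x)\|_{L^2(\nu)}\|g'(Y_z)\|_{L^2(\nu)}.
\end{equation}
Let $Y(\tau)$ be the stationary Langevin diffusion for $\nu$. Its Jacobian with respect to the starting point solves $\dot J=-(K+{\rm diag}\,N'')J$, and the covariance equals
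\[
\int_0^\infty\expec\big[f'(Y_x(0))\,g'(Y_z(\tau))\,J_\tau(z,x)\big]\,d\tau.
\]
Let $M$ be multiplication by $\ex^{a|\cdot-x|}$. For small $a$ we have $\|MKM^{-1}-K\|\leq\sum_z|K(z)|(\ex^{a|z|}-1)\leq\lambda_0/2$. Since $N''\geq0$, it follows that $\|MJ_\tau M^{-1}\|\leq\ex^{-\lambda_0\tau/2}$. Thus $|J_\tau(z,x)|\leq\ex^{-\lambda_0\tau/2-a|x-z|}$, which gives \eqref{cov}.

Next replace every $N_x$ by $\beta N_x$, for $\beta\in[0,1]$, and let $m(\beta)=\max_x|\expec_\beta Y_x|$. By \eqref{cov} the variances are bounded, and
\[
\Big|\frac d{d\beta}\expec_\beta Y_x\Big|=\Big|\sum_z\Cov_\beta(Y_x,N_z(Y_z))\Big|\leq C(u+m(\beta)).
\]
As $m(0)=0$, Gronwall's inequality yields $\expec_\nu Y_x^2\leq Cu^2$.

Finally, interpolate linearly between the two potentials at $x$, and between the two at $z$. Call their differences $D_x$ and $D_z$. Then $\Delta_xA_u$ is an average of $\expec_\nu D_x(Y_x)$, and $\Delta_x\Delta_zA_u$ is an average of $-\Cov_\nu(D_x(Y_x),D_z(Y_z))$, over measures $\nu$ as above. Both bounds follow.
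\end{proof}

By Lemma~\ref{lem-local}, $\Delta_xA_u$ extends continuously to all patterns. For $x\in S\subset\Z^d$, take the pattern equal to $1$ on $\{y\in S\colon y\prec x\}$ and to $0$ elsewhere. Let $\phi(x,S)$ be the increment of $A_u$ when its value at $x$ is changed to $1$. Then
\begin{equation}\label{phi}
|\phi(x,S)|\leq Cu^2,\qquad|\phi(x,S)-\phi(x,S')|\leq Cu^2\sum_{z\in S\triangle S'}\ex^{-a|x-z|}.
\end{equation}
For finite $S$ put $\cE(S):=\sum_{x\in S}\phi(x,S)$. For $S\subset\Lambda$, let $\pi^{S,\Lambda}$ equal $1$ on $S$, $0$ on $\Lambda\setminus S$ and $*$ elsewhere. Adding the sites of $S$ in lexicographic order shows that
\begin{equation}\label{tele}
\big|A_u(\pi^{S,\Lambda})-A_u(\pi^{\varnothing,\Lambda})-\cE(S)\big|\leq Cu^2\sum_{x\in S,\,z\notin\Lambda}\ex^{-a|x-z|}.
\end{equation}
The same telescoping gives $A_u(\pi^{\varnothing,\Lambda_L})=v(u)L^d+O(L^{d-1})$ for some $v(u)$, and $0\leq v(u)\leq2\Psi(u)$ by Slepian's inequality. Set
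\[
e_+:=\phi(0,\Z^d),\qquad e_-:=\phi(0,\{0\}).
\]
Taking $S=\Lambda=\Lambda_L$ in \eqref{tele} gives $\theta=e_++v$.

\begin{lemma}[A single site and a full box]\label{lem-ref}
We have $e_-=-\log\Psi(u)+O(\eta)$. Moreover, as $u\to\infty$,
\[
\theta(u)=\frac{u^2}{2\chi}+\log\frac{\sqrt{2\pi}\,\sigma u}{\chi}+O(u^{-2}).
\]
\end{lemma}

\begin{proof}
Use \eqref{tele} with $S=\{0\}$ and $\Lambda=Q_R(0)$. Since $\sup_{x\neq0}G(x)<1$, the two probabilities involved are $\Psi(u)$ and $1$, up to factors $1-O(R^d\ex^{-cu^2})$. This proves the first claim.

Now let $\Sigma=G_{\Lambda_L}$. Then $\Sigma^{-1}\one=\one/\chi+\zeta$, where $\zeta=\Sigma^{-1}(\one-\Sigma\one/\chi)$ satisfies $\|\zeta\|_2^2=O(L^{d-1})$. Hence
\[
\tfrac12(u\one+y)^T\Sigma^{-1}(u\one+y)=\frac{u^2L^d}{2\chi}+o(L^d)+\frac u\chi\one^Ty+\big(u\zeta^Ty+\tfrac12y^T\Sigma^{-1}y\big).
\]
The last bracket lies between $-Cu^2\|\zeta\|_2^2$ and $Cu^2\|\zeta\|_2^2+C\|y\|_2^2$. With either bound, the integral over $y>0$ factorizes and contributes $(\chi/u)\ex^{O(u^{-2})}$ per site. Szeg\H o's limit theorem, $(\det\Sigma)^{1/L^d}\to\sigma^2$, completes the proof.
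\end{proof}

\begin{lemma}[The cost of sharing an index]\label{lem-cluster}
Under {\rm(C)}, every finite $B$ with $|B|\geq2$ satisfies
\[
\cE(B)\geq e_-+(|B|-1)e_++cu^2|\partial B|.
\]
\end{lemma}

\begin{proof}
Let $F(B):=\capa(B)-|B|/\chi$. We first show that
\begin{equation}\label{gap}
F(B)\geq1-1/\chi+c|\partial B|\qquad\text{when }|B|\geq2.
\end{equation}
The choice $\lambda=\one/\chi$ in \eqref{cap} gives $F(B)\geq\chi^{-2}\sum_{x\in B,y\notin B}G(x-y)\geq c|\partial B|$. This settles the sets with large boundary. The other sets have bounded size. Any sequence of them has a subsequence consisting of translates of fixed sets $B_1,\ldots,B_k$ whose mutual distances diverge. Along it $F$ tends to $\sum_jF(B_j)$. By (C), this exceeds $1-1/\chi$ if $k=1$, and is at least $2(1-1/\chi)$ otherwise. So \eqref{gap} holds.

For a pattern $\pi$ with finite support $D$, let $\alpha(\pi)$ be the minimum of $\frac12y^TG_D^{-1}y$ subject to $y_x\geq1$ when $\pi_x=1$ and $y_x\leq1$ when $\pi_x=0$. Since $\one$ is feasible, the minimizer $y^*$ has $\|y^*\|_2^2\leq C|D|$. For all $u\geq1$,
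\[
0\leq A_u(\pi)-u^2\alpha(\pi)\leq Cu|D|.
\]
The left inequality is the Chernoff bound for a convex set. The right one follows by integrating the density over a feasible unit cube with corner $uy^*$.

Thus $\alpha=\lim_uA_u/u^2$ obeys the bounds of Lemma~\ref{lem-local} without the factor $u^2$. Define $\phi_\infty$ and $\cE_\infty$ from $\alpha$ as above. Restricting patterns to $Q_r(x)$ gives, for all $r,u\geq1$,
\begin{equation}\label{scale}
|\phi(x,S)-u^2\phi_\infty(x,S)|\leq Cur^d+Cu^2\ex^{-ar/2}.
\end{equation}
In particular $\phi_\infty(0,\Z^d)=1/(2\chi)$, by Lemma~\ref{lem-ref}. Also $\alpha(\pi^{\varnothing,\Lambda})=0$ and $\alpha(\pi^{B,\Lambda})\geq\capa(B)/2$. Letting $\Lambda\uparrow\Z^d$ in the analogue of \eqref{tele} gives $\cE_\infty(B)\geq\capa(B)/2$.

For $x\in B$, compare $\phi(x,B)-\phi(x,\Z^d)$ with $u^2[\phi_\infty(x,B)-\phi_\infty(x,\Z^d)]$. If $\dist(x,B^c)\leq R$, they differ by $O(uR^d)$, by \eqref{scale}. Otherwise both are $O(u^2\ex^{-a\dist(x,B^c)/2})$, by \eqref{phi}. Summing over $x$ gives
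\[
\cE(B)-e_+|B|\geq\tfrac12u^2F(B)-CuR^{2d}|\partial B|.
\]
It remains to use \eqref{gap}, together with $\frac12u^2(1-1/\chi)=e_--e_++O(1)$ from Lemma~\ref{lem-ref}.
\end{proof}

\section{Large-Volume Asymptote}\label{sec-main}
We now return to $n$ fields and state the main results.

\begin{theorem}[The rate function and its kink]\label{thm-rate}
Let $d\geq2$, assume {\rm(A)} and {\rm(C)}, and let $n\geq n_0(G,\varepsilon)$. For $u\in\cJ_n$,
\[
\log\prob(E_L)=-\Theta_n(u)L^d+O(L^{d-1}),\qquad
\big|\Theta_n(u)-\min\{-\log(n\Psi(u)),\theta(u)\}\big|\leq\frac1{\log n}.
\]
There is a level $u_c$ in the interior of $\cJ_n$, satisfying \eqref{uc}, at which the one-sided derivatives are
\[
\Theta_n'(u_c-)=u_c+O(1),\qquad\Theta_n'(u_c+)=u_c/\chi+O(1).
\]
In particular, $\Theta_n$ is not differentiable at $u_c$.
\end{theorem}

\begin{theorem}[The maximizing indices]\label{thm-indices}
In the setting of Theorem~\ref{thm-rate}, let $z_L\in\Z^d\setminus\{0\}$ satisfy $|z_L|=o(L)$. Let $x_L$ be uniform on $\Lambda_L\cap(\Lambda_L-z_L)$ and independent of the fields. Then, for $u\in\cJ_n$,
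\begin{align*}
\limsup_{L\to\infty}\prob\big(I^\star(x_L)=I^\star(x_L+z_L)\mid E_L\big)&\leq1/\log n&&\text{when }u<u_c,\\
\liminf_{L\to\infty}\prob\big(I^\star(x_L)=I^\star(x_L+z_L)\mid E_L\big)&\geq1-1/\log n&&\text{when }u>u_c.
\end{align*}
\end{theorem}

The rest of this section proves both theorems. We write $\Lambda=\Lambda_L$.

\paragraph{\bf Reduction to a lattice system.}
A configuration $s$ assigns a set $s_x\subset\{1,\ldots,n\}$ to each site. Put $S_i:=\{x\colon i\in s_x\}$ and
\[
\psi(x,s):=\sum_{i\in s_x}\phi(x,S_i).
\]
By \eqref{phi}, whenever $s_x=s'_x$,
\begin{equation}\label{psi}
|\psi(x,s)-\psi(x,s')|\leq Cu^2\sum_y\ex^{-a|x-y|}\,|s_x\cap(s_y\triangle s'_y)|.
\end{equation}
Let $\Omega$ be the family of nonempty subsets of $\{1,\ldots,n\}$. The event $E_L$ says that the sets $\{i\colon X_i(x)>u\}$, $x\in\Lambda$, form an element of $\Omega^\Lambda$. We extend such elements by $\varnothing$ outside $\Lambda$. By independence and \eqref{tele}, a given $s\in\Omega^\Lambda$ has probability
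\begin{equation}\label{weight}
\exp\Big\{-\sum_iA_u(\pi^{S_i,\Lambda})\Big\}=\exp\{-nvL^d-H(s)+O(L^{d-1})\},\qquad H(s):=\sum_{x\in\Lambda}\psi(x,s).
\end{equation}

We use the following standard facts \cite[Chapter 15]{Ge}. Let $\Ent$ denote Shannon entropy. The specific entropy of a stationary law $\mu$ on $\Omega^{\Z^d}$ is $h(\mu)=\Ent(s_0\mid s_y,\,y\prec0)$, and it is upper semicontinuous. Let $U(x,s)$ be continuous and translation covariant, with oscillation in $s_y$ decaying exponentially in $|x-y|$. Write $\mu(U)$ for the mean of $U(0,\cdot)$. The pressure
\[
P(U):=\max_\mu\{h(\mu)-\mu(U)\}
\]
is attained, and the maximizers are called equilibrium states. Each of them is a Gibbs measure for the formal energy $\sum_xU(x,\cdot)$. The logarithm of the partition function in $\Lambda_L$ is $P(U)L^d+O(L^{d-1})$. The error bound here follows by tiling a much larger box with copies of $\Lambda_L$.

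Put $p:=P(\psi)$. Then \eqref{weight} gives the first assertion of Theorem~\ref{thm-rate}, with
\begin{equation}\label{var}
\Theta_n(u)=nv-p=\min_\mu f_\mu(u),\qquad f_\mu(u):=nv(u)+\mu(\psi)-h(\mu).
\end{equation}
This step uses only (A), and is valid for all $d$, all $n$ and all $u\geq1$.

\paragraph{\bf Nearly pure states.}
Call $x$ \emph{isolated} if $s_x$ is a singleton whose element belongs to no other $s_y$ with $y\in Q_R(x)$. We measure departures from the two candidate phases by
\[
g_+(x,s):=|s_x|\,\one\{s_x\neq\{1\}\},\qquad g_-(x,s):=|s_x|\,\one\{x\text{ is not isolated}\}.
\]
Put $f_+(u):=\theta(u)$, $f_-(u):=-\log(n\Psi(u))$ and $\delta:=\eta\log^2n$.

\begin{lemma}[Rates of nearly pure states]\label{lem-pure}
If $\mu(g_\pm)\leq\eta$, then $f_\mu(u)=f_\pm(u)+c_\mu+O(\delta)$, where $c_\mu\geq-C\delta$ does not depend on $u$. Moreover, $\Theta_n\leq\min\{f_+,f_-\}+C\delta$.
\end{lemma}

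\begin{proof}
By \eqref{phi}, for $s\in\Omega^{\Z^d}$,
\[
|\psi(0,s)-e_+|\leq Cu^2\sum_y\ex^{-a|y|}g_+(y,s),\qquad|\psi(0,s)-e_-|\leq Cu^2\big(g_-(0,s)+\ex^{-aR/2}\big).
\]
With Lemma~\ref{lem-ref}, this gives the expansion, where $c_\mu=-h(\mu)$ in the plus case and $c_\mu=\log n-h(\mu)$ in the minus case.

For positive weights $q$ on $\Omega$, we have $h(\mu)\leq\Ent(s_0)\leq-\expec\log q(s_0)+\log\sum q$. In the plus case take $q(\{1\})=1$. In the minus case take $q=1/n$ on singletons. Give every other set $\omega$ the weight $n^{-2|\omega|}$. In both cases we obtain $c_\mu\geq-2\eta\log n-2/n$.

For the last claim, insert in \eqref{var} the constant configuration $\{1\}$, and then independent uniform singletons. Both laws satisfy the hypothesis, with $c_\mu=0$.
\end{proof}

From now on $u\in\cJ_n$. Let $p_0:=\max\{-e_+,\log n-e_-\}$. Lemmas~\ref{lem-ref} and~\ref{lem-pure}, with $u^2\geq(2+\varepsilon)\log n$, give
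\begin{equation}\label{p0}
p_0\leq p+1,\qquad p_0\leq-cu^2.
\end{equation}

We next ask how strongly $g_\pm$ must be penalized to produce a nearly pure equilibrium state. Let $p_\pm(w):=P(\psi+wg_\pm)$, and let $w_\pm=w_\pm(u)$ be the smallest minimizer of $p_\pm(w)+\eta w$ over $w\geq0$. There are periodic configurations with $g_\pm\equiv0$, so $p_\pm(w)\geq-Cu^2$ and the minimizer exists. Comparing with $w=0$, and using $p\leq nv\leq1$, we get
\begin{equation}\label{w}
p_\pm(w_\pm)\leq p-\eta w_\pm,\qquad w_\pm\leq Cu^2/\eta.
\end{equation}
An equilibrium state $\mu$ at a parameter $w>w_\pm$ satisfies
\[
(w-w_\pm)\mu(g_\pm)\leq p_\pm(w_\pm)-p_\pm(w)\leq\eta(w-w_\pm).
\]
Letting $w\downarrow w_\pm$ along a subsequence, we find an equilibrium state $\mu_\pm$ of
\[
U_\pm:=\psi+w_\pm g_\pm\qquad\text{with}\qquad\mu_\pm(g_\pm)\leq\eta.
\]
The main task is to prove that $w_+=0$ or $w_-=0$.

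\paragraph{\bf Partition functions in arbitrary domains.}
Let $V$ be finite. Call $t\in\Omega^V$ \emph{plus-admissible} if $t_x=\{1\}$ whenever $\dist(x,V^c)\leq R$. Call it \emph{minus-admissible} if $t_x$ is a singleton at these sites. Let $\bar t$ be the extension of $t$ by $\{1\}$ in the plus case and by $\varnothing$ in the minus case. Define
\[
Z_\pm(V):=\sum_{t\text{ admissible}}\exp\Big\{-\sum_{x\in V}U_\pm(x,\bar t)\Big\}.
\]

\begin{lemma}[A small surface error]\label{lem-flat}
For every finite $V$, $\ \log Z_\pm(V)\leq(p-\eta w_\pm)|V|+|\partial V|$.
\end{lemma}

\begin{proof}
Fix the sign and write $U=U_\pm$. Sample $t$ according to the weights in $Z_\pm(V)$, so that $\log Z_\pm(V)=\Ent(t)-\expec\sum_{x\in V}U(x,\bar t)$. Independently sample $s$ from $\mu_\pm$. Let $s'$ equal $t$ on $V$ and $s$ elsewhere.

By the Gibbs property, the conditional law of $s_V$ given $s_{V^c}$ maximizes entropy minus energy. Therefore
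\[
\Ent(t)-\expec\sum_{x\in\Z^d}[U(x,s')-U(x,s)]\leq\Ent(s_V\mid s_{V^c})\leq h(\mu_\pm)|V|.
\]
The last inequality is the chain rule in lexicographic order, since each site is then conditioned on at least its whole past. Rearranging gives
\begin{equation}\label{errors}
\log Z_\pm(V)\leq p_\pm(w_\pm)|V|+\expec\sum_{x\in V}[U(x,s')-U(x,\bar t)]+\expec\sum_{x\notin V}[U(x,s')-U(x,s)].
\end{equation}

We bound the contribution of $\psi$ by \eqref{psi}. Only pairs $x,y$ on opposite sides of $\partial V$ occur. Their factors are $|t_x\cap(s_y\triangle\bar t_y)|$ in the first sum and $|s_x\cap(t_y\triangle s_y)|$ in the second. Since $\expec|s_0|\leq1+\eta$, all these factors have mean at most $3$.

For $|x-y|\leq R$ they have mean at most $2\eta$. In the plus case, both are at most $2g_+(y,s)$. In the minus case, the law of $t$ is invariant under permutations of the indices, so its boundary values are uniform singletons. The first factor then has mean at most $2/n$. The second is at most $|s_x\cap t_y|+g_-(x,s)$, whose mean is at most $2/n+\eta$. So $\psi$ contributes at most $Cu^2(\eta+\ex^{-aR/2})|\partial V|$.

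The term $g_+$ contributes nothing, since it depends on one site only. The term $g_-$ increases only when an isolated site acquires an index in common with a site on the other side, within distance $R$. Its contribution is therefore at most
\[
2w_-\sum_{x\in V,\ y\notin V,\ |x-y|\leq R}\expec|t_x\cap s_y|\leq Cw_-R^{d+1}|\partial V|/n.
\]
By \eqref{w}, the two sums in \eqref{errors} total at most $|\partial V|$, and the lemma follows.
\end{proof}

\paragraph{\bf Contours and regions.}
From here on, two sites are adjacent if $|x-y|=1$, and connectedness refers to this adjacency. Fix $s\in\Omega^\Lambda$. Call $x\in\Lambda$ \emph{good} if
\begin{equation}\label{growth}
|s_y|\leq\max\{1,|x-y|^d\}\qquad\text{for all }y,
\end{equation}
and if either all sites of $Q_R(x)$ are isolated (\emph{type $0$}), or $s\equiv\{i\}$ on $Q_R(x)$ for some $i\geq1$ (\emph{type $i$}). Adjacent good sites have the same type. The other sites of $\Lambda$ are \emph{bad}, and their connected components are the \emph{contours}. The sites within distance $R$ of $\Lambda^c$ are bad and lie in one contour $\gamma_0$.

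The \emph{hull} of a contour $\gamma$ is its union with the finite components of $\Z^d\setminus\gamma$. Two hulls are either nested or at distance at least two. The \emph{outer boundary} of $\gamma$ consists of the sites outside its hull that are adjacent to $\gamma$. For $d\geq2$, the outer boundary of a finite connected set is connected \cite{Ti}. For $\gamma\neq\gamma_0$ it consists of good sites.

We shall \emph{mark} some contours. We always mark $\gamma_0$, and every contour whose hull contains a marked contour. Let $\Gamma$ be the union of the marked contours. The components of $\Lambda\setminus\Gamma$ are the \emph{regions}. A site of a region is \emph{exposed} if it lies in the hull of no unmarked contour. Exposed sites are good, and every site of a region that is adjacent to $\Gamma$ is exposed.

The exposed sites of a region form a connected set, because a path can be diverted around each maximal unmarked hull along its outer boundary. They therefore have a common type, which we call the type of the region. Let $V^-$ be the union of the regions of type $0$, and $V^+$ the union of the others. We have the following property.
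\begin{itemize}
\item[($\star$)] Let $y$ lie in a region $D$, let $x\notin D$, and let $|x-y|\leq R$. If $D$ has type $0$, then $x$ and $y$ are isolated. If $D$ has type $i\geq1$, then $s_x=s_y=\{i\}$.
\end{itemize}
To see this, follow a shortest path from $y$ to $x$, and let $z$ be the last site before it first leaves $D$. Then $z$ is exposed and $x,y\in Q_R(z)$. In the same way, \eqref{growth} gives $|s_y|\leq r_y^d$ for $y\in V^\pm$, where $r_y:=\dist(y,\Gamma)$.

Marking every contour would cost too much entropy. We mark contours of a given size only when they are unusually frequent.

\begin{lemma}[A greedy marking]\label{lem-mark}
There is a rule assigning to each $s\in\Omega^\Lambda$ a marking, and hence a triple $T(s)=(\Gamma,V^+,V^-)$, such that
\begin{equation}\label{mark}
\sum_{x\in V^\pm\text{ not exposed}}|s_x|\leq\frac\eta2|V^\pm|
\qquad\text{and}\qquad
\sum_T\ex^{-u|\Gamma|/2}\leq2.
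\end{equation}
The second sum runs over the distinct triples that occur.
\end{lemma}

\begin{proof}
Begin by marking $\gamma_0$. Call an unmarked contour outermost if it lies in no other unmarked hull. Suppose that, for some sign and some $j\geq1$, the current set $V^\pm$ contains more than $\ex^{-uj/4}|V^\pm|$ outermost contours with $j$ sites. Take the first such pair of sign and size, mark all these contours, and update the regions. Repeat until no such pair remains.

The hull of an unmarked contour with $j$ sites has at most $j^d$ sites. Each is within distance $j$ of a good site, and so carries at most $j^d$ indices. When the procedure stops, the first sum in \eqref{mark} is thus at most $|V^\pm|\sum_jj^{2d}\ex^{-uj/4}\leq\eta|V^\pm|/2$.

For the second bound, record the contours marked at each step. With each contour, record which of its adjacent good sites have type $0$. At every stage the record determines the current triple. There are at most $C^j$ such decorated contours with $j$ sites and a given lexicographically first site. Give each of them the weight $\ex^{-uj/2}$.

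The possible choices of $\gamma_0$ have total weight at most $1$. A later step chooses $q>\ex^{-uj/4}|V^\pm|$ first sites in $V^\pm$, which can be done in at most $\binom{|V^\pm|}q\leq(\ex^{1+uj/4})^q$ ways. So the one-step extensions of any record have total weight at most
\[
2\sum_{j\geq1}\sum_{q\geq1}\big(C^j\ex^{1-uj/4}\big)^q\leq\tfrac12.
\]
Summing over the number of steps proves the claim.
\end{proof}

\begin{lemma}[The weight of a triple]\label{lem-triple}
Uniformly in $T=(\Gamma,V^+,V^-)$,
\[
\sum_{s\colon T(s)=T}\ex^{-H(s)}\leq\exp\Big\{pL^d-u|\Gamma|-\frac\eta2\big(w_+|V^+|+w_-|V^-|\big)+O(L^{d-1})\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the regions.}
Let $t_-$ be the restriction of $s$ to $V^-$. Let $t_+$ be its restriction to $V^+$, with the indices $1$ and $i$ interchanged in each region of type $i$. By ($\star$), both are admissible, and the types of the regions in $V^+$ can be read from $s_\Gamma$. So, given $T$, the map $s\mapsto(s_\Gamma,t_+,t_-)$ is injective.

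For $x\in V^\pm$ put $\rho_x:=\max\{R,r_x-1\}$. Compare $\bar t_\pm$ with $s$, after applying to all of $s$ the interchange used in the region of $x$, if any. By ($\star$), the terms of \eqref{psi} with $|y-x|\leq\rho_x$ vanish. Hence
\[
|\psi(x,s)-\psi(x,\bar t_\pm)|\leq\epsilon_x:=Cu^2r_x^d\ex^{-a\rho_x/2}.
\]
At most $Cr^d|\Gamma|$ sites have $r_x=r$, so $\sum_x\epsilon_x\leq|\Gamma|$. Also, $g_\pm(x,\bar t_\pm)$ vanishes at exposed sites, and is at most $|s_x|$ elsewhere. By \eqref{mark},
\[
\sum_{x\in V^\pm}\psi(x,s)\geq\sum_{x\in V^\pm}U_\pm(x,\bar t_\pm)-\frac\eta2w_\pm|V^\pm|-|\Gamma|.
\]
Since $|\partial V^\pm|\leq2d|\Gamma|$, Lemma~\ref{lem-flat} shows that the sum over $t_\pm$ contributes a factor of at most
\begin{equation}\label{regions}
\exp\{(p-\eta w_\pm/2)|V^\pm|+C|\Gamma|\}.
\end{equation}

\emph{Step 2: the energy of $\Gamma$.}
Let $\tilde s$ equal $s$ on $\Gamma$, $\{i\}$ on each region of type $i\geq1$, and $\varnothing$ elsewhere. It is determined by $T$ and $s_\Gamma$. For each $i$, split $\{x\colon i\in\tilde s_x\}$ into \emph{clusters}, by joining sites at distance at most $R$. Clusters of different indices are counted separately. Property ($\star$) has three consequences.
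\begin{itemize}
\item If $x\in\Gamma$ and $i\in s_x$, the cluster of index $i$ containing $x$ agrees with $S_i$ on $Q_R(x)$.
\item If $x\in V^+$, the unique cluster containing $x$ contains $Q_{\rho_x}(x)$.
\item Every cluster meets $\Gamma$.
\end{itemize}
Put $m:=\sum_{x\in\Gamma}|s_x|$, and let $b$ be the sum of $|\partial B|$ over the clusters $B$ with $|B|\geq2$. The first two facts and \eqref{phi} give
\[
\sum_{x\in\Gamma}\psi(x,s)\geq\sum_B\big(\cE(B)-e_+|B\cap V^+|\big)-2m.
\]
The third fact and Lemma~\ref{lem-cluster} give, for each cluster,
\[
n\exp\{-\cE(B)+e_+|B\cap V^+|\}\leq\exp\big\{p_0|B\cap\Gamma|-cu^2|\partial B|\one\{|B|\geq2\}\big\}.
\]
Let $k$ be the number of clusters. Since $\sum_B|B\cap\Gamma|=m$ and $p_0\leq-cu^2$, we obtain
\begin{equation}\label{energy}
\exp\Big\{-\sum_{x\in\Gamma}\psi(x,s)\Big\}\leq n^{-k}\exp\big\{p_0|\Gamma|-cu^2(b+m-|\Gamma|)+2m\big\}.
\end{equation}

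\emph{Step 3: every bad site is paid for.}
We claim that
\begin{equation}\label{witness}
m\leq CR^d(b+m-|\Gamma|)+O(L^{d-1}).
\end{equation}
It suffices to prove this bound for the number of $x\in\Gamma$ with $Q_R(x)\subset\Lambda$. There are three cases.

First, suppose that \eqref{growth} fails for some $y$. Then all sites of $\Lambda$ within distance $|x-y|$ of $y$ are bad, so $y\in\Gamma$. Such a $y$ has $|s_y|\geq2$ and serves at most $3^d|s_y|$ sites $x$. This accounts for at most $C(m-|\Gamma|)$ sites.

Second, suppose that $|s_y|\geq2$ for some $y\in Q_R(x)$. Then $y\in\Gamma$ by ($\star$). This accounts for at most $CR^d(m-|\Gamma|)$ sites.

Otherwise, $s$ consists of singletons on $Q_R(x)$, they are not all equal, and some $y\in Q_R(x)$ is not isolated. By ($\star$), $y\in\Gamma\cup V^+$ and $\tilde s_y=s_y$. The first two facts of Step 2 show that the cluster $B$ containing $y$ has $|B|\geq2$. Since $\tilde s_z\subset s_z$ for $z\in Q_R(x)$, the cluster does not contain $Q_R(x)$. So $Q_R(x)$ contains an edge of $\partial B$. This accounts for at most $CR^db$ sites, and \eqref{witness} follows.

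\emph{Step 4: summing over $s_\Gamma$.}
The \emph{shape} of $s_\Gamma$ records the sizes $|s_x|$. For each pair $x,y\in\Gamma$ within distance $R$, it also records the ranks that the elements of $s_x\cap s_y$ have in $s_x$ and in $s_y$. For given $m$, there are at most $2^m$ choices of sizes, and then at most $2^{|s_x|+|s_y|}$ choices for each pair. So there are at most $\ex^{CR^dm}$ shapes.

The shape determines the clusters. Indeed, common elements appear in the same order in $s_x$ and $s_y$, and all connections involving $V^+$ are forced by ($\star$). Given the shape, $s_\Gamma$ is determined by one index per cluster. These at most $n^k$ choices cancel the factor $n^{-k}$ in \eqref{energy}. By \eqref{witness}, the sum over $s_\Gamma$ therefore contributes at most
\[
\sum_{m\geq|\Gamma|}\exp\big\{p_0|\Gamma|-(cu^2R^{-d}-CR^d)m+O(L^{d-1})\big\}\leq\exp\{(p_0-2u)|\Gamma|+O(L^{d-1})\}.
\]
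Multiply by the two factors \eqref{regions} and use \eqref{p0}.
\end{proof}

\paragraph{\bf One of the two phases is always stable.}
We have $\sum_s\ex^{-H(s)}=\exp\{pL^d+O(L^{d-1})\}$. Combining this with \eqref{weight} and Lemmas~\ref{lem-mark} and~\ref{lem-triple},
\[
\expec\Big[\exp\Big\{\frac u2|\Gamma|+\frac\eta2\big(w_+|V^+|+w_-|V^-|\big)\Big\}\ \Big|\ E_L\Big]\leq\ex^{O(L^{d-1})}.
\]
Jensen's inequality gives
\begin{equation}\label{key}
\expec\big[\,|\Gamma|+w_+|V^+|+w_-|V^-|\ \big|\ E_L\big]=O(L^{d-1}).
\end{equation}
Since $|\Gamma|+|V^+|+|V^-|=L^d$, at least one of $w_+$ and $w_-$ vanishes. In other words, the sets
\[
\cU_\pm:=\{u\in\cJ_n\colon w_\pm(u)=0\}
\]
cover $\cJ_n$. They are closed. Indeed, $w_\pm=0$ means that $p_\pm(w)+\eta w\geq p$ for all $w\geq0$, and $\psi$ is continuous in $u$, uniformly in $s$, by Lemma~\ref{lem-local}.

For $u\in\cU_\pm$, the state $\mu_\pm$ attains the minimum in \eqref{var}. Lemma~\ref{lem-pure} then yields
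\begin{equation}\label{branches}
f_\pm(u)-C\delta\leq\Theta_n(u)\leq\min\{f_+(u),f_-(u)\}+C\delta\qquad\text{for }u\in\cU_\pm.
\end{equation}
This proves the formula for the rate. By Lemma~\ref{lem-ref} and the Mills ratio,
\begin{equation}\label{diff}
f_-(u)-f_+(u)=\frac{\chi-1}{2\chi}u^2-\log\frac{n\sigma}\chi+O(u^{-2}).
\end{equation}
Hence the left endpoint of $\cJ_n$ is not in $\cU_+$, and the right endpoint is not in $\cU_-$.

\paragraph{\bf A single critical level.}
For $\pi=\pi^{S,\Lambda}$ there is a fixed orthant $\mathcal O$ such that, up to an additive constant,
\[
A_u(\pi)=-\log\int_{\mathcal O}\exp\{-\tfrac12(y+u\one)^TG_\Lambda^{-1}(y+u\one)\}\,dy.
\]
This is convex in $u$ by Pr\'ekopa's theorem. After subtracting $\frac12u^2\one^TG_\Lambda^{-1}\one$, it is concave by H\"older's inequality. By \eqref{psi} and \eqref{weight}, $f_\mu(u)+h(\mu)$ is the limit of $L^{-d}\expec_\mu\sum_iA_u(\pi^{S_i\cap\Lambda,\Lambda})$. So $f_\mu$ is convex and $f_\mu-Cnu^2$ is concave.

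It follows that each $f_\mu$ is differentiable, and that $\Theta_n-Cnu^2$ is concave. Thus $\Theta_n$ has one-sided derivatives. Both of its one-sided derivatives at $u'$ tend to $\Theta_n'(u+)$ as $u'\downarrow u$, and to $\Theta_n'(u-)$ as $u'\uparrow u$. Any minimizer $\mu$ in \eqref{var} satisfies
\begin{equation}\label{slopes}
\Theta_n'(u+)\leq f_\mu'(u)\leq\Theta_n'(u-).
\end{equation}
By convexity, $f'_\mu(u)$ lies between $f_\mu(u)-f_\mu(u-1)$ and $f_\mu(u+1)-f_\mu(u)$. Lemmas~\ref{lem-ref} and~\ref{lem-pure} therefore give
\begin{equation}\label{values}
f_{\mu_+}'(u)=u/\chi+O(1),\qquad f_{\mu_-}'(u)=u+O(1).
\end{equation}

Let $u\in\cU_+$, so that $\Theta_n'(u+)\leq u/\chi+C$. If points of $\cU_-$ accumulated at $u$ from the right, then \eqref{slopes} and \eqref{values} would give $\Theta_n'(u+)\geq u-C$, which is impossible. So all points of $\cJ_n$ just to the right of $u$ lie in $\cU_+\setminus\cU_-$. Likewise, all points just to the left of a point of $\cU_-$ lie in $\cU_-\setminus\cU_+$. Since both sets are closed and they cover $\cJ_n$, there is an interior point $u_c$ with
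\[
\cU_-=\{u\in\cJ_n\colon u\leq u_c\},\qquad\cU_+=\{u\in\cJ_n\colon u\geq u_c\}.
\]
At $u_c$, \eqref{branches} gives $|f_+-f_-|\leq C\delta$, and \eqref{diff} gives \eqref{uc}. Letting $u\to u_c$ from either side in \eqref{slopes} and \eqref{values} gives the two derivatives. This proves Theorem~\ref{thm-rate}.

\paragraph{\bf The indices above the critical level.}
Let $u>u_c$. Then $w_->0$, so $\expec[|\Gamma|+|V^-|\mid E_L]=O(L^{d-1})$ by \eqref{key}. Fix a shortest path from $0$ to $z_L$. Suppose that $x\in V^+$, that the translate of the path by $x$ avoids $\Gamma$, and that both its ends are exposed. Then the ends lie in one region and carry the same singleton, so $I^\star(x)=I^\star(x+z_L)$. By \eqref{mark}, the number of $x\in\Lambda\cap(\Lambda-z_L)$ for which these conditions fail is at most
\[
(|z_L|+1)|\Gamma|+|V^-|+\eta L^d.
\]
Its conditional mean is $(\eta+o(1))L^d$, as required.

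\paragraph{\bf The indices below the critical level.}
Let $u<u_c$. Then $w_+>0$. By \eqref{mark} and \eqref{key}, the expected fraction of sites that are not good of type $0$ is at most $\eta/2+o(1)$.

Fix distinct $x,y\in\Lambda$. Let $\mathcal A$ be the set of $s\in\Omega^\Lambda$ in which $x$ is good of type $0$ and $s_x=s_y$. For $s\in\mathcal A$, replace $s_x=\{i\}$ by $\{j\}$, where $j$ does not occur in $Q_R(x)$. There are at least $n/2$ choices of $j$. The resulting configurations are distinct as $s$ and $j$ vary, because $i$ can be recovered from $s_y$.

The patterns of both $i$ and $j$ equal $0$ on $Q_R(x)\setminus\{x\}$. By Lemma~\ref{lem-local} and the left side of \eqref{weight}, the replacement changes the logarithm of the probability by at most $Cu^2\ex^{-aR/2}\leq\log2$. Hence $\prob(\mathcal A\mid E_L)\leq4/n$.

If $x$ and $y$ are both good of type $0$ and $I^\star(x)=I^\star(y)$, then $\mathcal A$ occurs. So the upper limit in Theorem~\ref{thm-indices} is at most $\eta+4/n$. This proves Theorem~\ref{thm-indices}.\qed

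\section{The Role of the Assumptions}
We call $X$ \emph{ferromagnetic} if its inverse covariance has nonpositive off-diagonal entries. For example, the normalized massive free field, of any positive mass, is ferromagnetic and satisfies (A).

\begin{theorem}[Scope of the transition]\label{thm-scope}
Assume {\rm(A)}.
\begin{itemize}
\item[(1)] If $d\geq2$ and $X$ is ferromagnetic, then {\rm(C)} holds.
\item[(2)] Suppose that $\capa(B)<1+(|B|-1)/\chi$ for some finite nonempty $B$. Then at $u^2=\frac{2\chi}{\chi-1}\log n$, for large $n$,
\[
\Theta_n(u)\leq\min\{-\log(n\Psi(u)),\theta(u)\}-c\log n.
\]
\item[(3)] If $d=1$, then $\Theta_n$ is differentiable on $(1,\infty)$ for every $n$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{Case (1).} We have $\capa(B)=\min\{y^TG^{-1}y\colon y\in\ell^2(\Z^d),\ y\geq1\text{ on }B\}$. For a ferromagnetic field, replacing two vectors by their pointwise maximum and minimum does not increase the sum of their quadratic forms. So capacity is submodular. That is, the increment $\capa(B\cup\{x\})-\capa(B)$ decreases as $B$ grows.

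Suppose that all sites of $B$ precede $0$, and let $\iota$ be the increment on adding $0$. Build $\Lambda_L$ in lexicographic order. All increments are at most $1$, and all but $o(L^d)$ of them are at most $\iota$. Since $\capa(\Lambda_L)\geq L^d/\chi$ by \eqref{cap}, we get $\iota\geq1/\chi$.

Now build any $B$ with $|B|\geq2$ in lexicographic order. The first increment is $1$, and all others are at least $1/\chi$. The second equals $(1-\rho)/(1+\rho)$, where $\rho=G(z)$ for some $z\neq0$. It remains to see that this exceeds $1/\chi$.

The rows of $G^{-1}$ sum to $1/\chi>0$, so $G$ is a multiple of the Green function of a killed random walk. As $G(0)=1$, the value $G(x)$ is the probability that the walk hits $x$. The strong Markov property gives $G(kz)\geq\rho^{|k|}$. Some coordinate unit vector lies outside $\Z z$, because $d\geq2$. Hence $\chi>\sum_{k\in\Z}\rho^{|k|}=(1+\rho)/(1-\rho)$.

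\textbf{Case (2).} Partition $\Z^d$ periodically into translates of $B$ and singletons. The event $E_L$ occurs if, on each block meeting $\Lambda_L$, some $X_i$ exceeds $u$ throughout. These events are increasing. They are therefore positively correlated, since Gaussian vectors with nonnegative covariances are associated \cite{Pi}. For a block $B'$, minus the logarithm of the probability is
\[
\tfrac12u^2\capa(B')-\log n+O(u)=\tfrac12u^2\big(\capa(B')-1+1/\chi\big)+O(u).
\]
The leading term is $u^2/(2\chi)$ for a singleton, and at most $|B|u^2/(2\chi)-cu^2$ for a translate of $B$. So $\Theta_n(u)\leq u^2/(2\chi)-cu^2$. Both terms in the minimum are $u^2/(2\chi)+O(\log u)$, by Lemma~\ref{lem-ref} and the Mills ratio.

\textbf{Case (3).} For $d=1$, the function $\psi(0,\cdot)$ is H\"older continuous on a full shift with a finite alphabet. It therefore has a unique equilibrium state $\mu$ \cite[Chapter 1]{Bo}. If $u_k\to u$, the equilibrium states $\mu_k$ at $u_k$ converge to $\mu$. The convex functions $f_{\mu_k}+h(\mu_k)$ then converge pointwise to the differentiable function $f_\mu+h(\mu)$. Hence $f_{\mu_k}'(u_k)\to f_\mu'(u)$. The concavity of $\Theta_n-Cnu^2$ and the bound \eqref{slopes} used only (A). Together they show that both one-sided derivatives of $\Theta_n$ at $u$ equal $f'_\mu(u)$.
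\end{proof}

Case (2) does occur. For $G(x)=\exp\{-x_1^2/\ell^2-x_2^2-\cdots-x_d^2\}$ with $\ell$ large, $\chi$ is of order $\ell$, while two neighbours in the first direction have capacity $1+O(\ell^{-2})$.

\end{document}
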